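\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fb}{\bar F}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Competitive Preemption for Age of Information\\ with Arbitrary On-Off Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends updates through a bufferless server that is switched On and Off. Replacing the update in service by a fresh one wastes the work already done. We ask how much mean age is lost by not knowing the outages in advance. The arrival times and the On-Off pattern are arbitrary, but do not react to the service requirements or to the source's random choices. For i.i.d.\ new-better-than-used service requirements, the non-preemptive discipline is within a factor $3$ of the best policy that knows all future arrivals and outages. For fixed-length updates, no deterministic causal replacement rule has a smaller factor, even if it observes the On-Off state. Randomization does better. For every new-better-than-used law, a reservoir-sampling rule that never observes the state achieves $1+2/\sqrt3<2.155$, while for fixed-length updates no randomized causal replacement rule achieves $1.65$. Finally, if updates can be generated at will, a factor $3$ is attainable for every known service distribution with $F(x)=O(x)$.
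\end{abstract}

\section{Introduction}
The age of information (AoI) measures how stale a monitor's view of a remote source is \cite{KYG}. Fading, resource sharing and energy shortages raise the age by interrupting service. Sinha, Mankar, Pappas and Dhillon \cite{SMPD} modeled such interruptions by an On-Off process acting on an M/M/1/1 queue. They computed the mean age of two disciplines: one never replaces the update in service, and the other replaces it with every update that arrives in an Off state. The second is better in their model, because with exponential service a replacement loses nothing.

For other service laws, fixed-length packets being the simplest example, a replacement discards useful work. Whether it pays off depends on the length of the next On period, which the source does not know. This raises the question studied here. \emph{How much age does the source lose by not knowing the coming outages, and does watching the On-Off state recover any of that loss in the worst case?}

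\emph{Related works:} The age of prescribed disciplines has been computed for servers with vacations \cite{MAE,XHG} and for time-varying service rates with outages \cite{KLU}. The choice of when to preempt has been studied for uninterrupted servers with known statistics. It is treated for fixed-length updates in \cite{WFY}, for preemption probabilities that depend on the elapsed service time in \cite{Akar}, and by optimality equations for general i.i.d.\ service times in \cite{LIU}.

The closest worst-case guarantees also assume an uninterrupted server. Bedewy, Sun and Shroff \cite{BSS} allow arbitrary arrivals and i.i.d.\ new-better-than-used (NBU) service times, and show that a non-preemptive policy is within an additive constant of the optimum. We adopt their NBU hypothesis and their notion of a non-causal competitor. Saurav and Vaze \cite{SV} obtain constant competitive ratios for arbitrary arrivals and arbitrary known sizes. In both settings the source knows the time an update will take, either exactly or in distribution. Arbitrary outages remove this knowledge. Adversarial channels do appear in multi-user scheduling \cite{BBS}, but there a transmission takes one slot, so no partial work is at stake. We know of no earlier competitive guarantee for age-minimizing preemption under arbitrary outages.

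Several of our tools come from other areas. Our randomized rule is weighted reservoir sampling \cite{Chao}, restarted at each delivery in the spirit of sliding-window sampling \cite{GL}. For dense arrivals it becomes the scale-free resetting of Ku\'smierz and Toyoizumi \cite{KT}, and Lemma~\ref{lem:identity} is a time-inhomogeneous relative of their renewal equation \cite[Eq.~(11)]{KT}. The period in Theorem~\ref{thm:general} is chosen by a perturbation of the restart index of Luby, Sinclair and Zuckerman \cite{LSZ}. Lemma~\ref{lem:kernel} is an inequality of the same type as the 123 theorem \cite{AY}.

\emph{Contributions:} We compare the source with a clairvoyant policy that knows all arrivals and outages and may also store and resume updates. Our results are as follows.
\begin{enumerate}
\item Over NBU laws, the best competitive ratio of a deterministic causal replacement rule is exactly $3$. The non-preemptive discipline attains it. The lower bound uses fixed-length updates, and holds even for rules that see the On-Off pattern a fixed time ahead (Theorems~\ref{thm:np} and~\ref{thm:det}).
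\item A randomized rule that uses only arrival and delivery times has ratio at most $1+2/\sqrt3$ for every NBU law. For fixed-length updates, every randomized causal replacement rule has ratio at least $7/(7-4\ln2)>1.65$ (Theorems~\ref{thm:res} and~\ref{thm:rand}). We do not close the gap between these two constants.
\item If updates are generated at will, the NBU hypothesis can be dropped. For every known law with $F(x)=O(x)$, a policy that needs no acknowledgments has ratio at most $3$ (Theorem~\ref{thm:general}).
\end{enumerate}

\section{System Model}
Updates are generated, and arrive at the server, at times $0<a_1<a_2<\cdots$ with $a_j\to\infty$. We put $a_0=0$ and $\delta_j=a_j-a_{j-1}$. The server follows an On-Off \emph{pattern} with finitely many switches in any bounded interval, and $C(t)$ denotes its total On time in $[0,t]$. The arrival times and the pattern form the \emph{input}, which is arbitrary and fixed in advance. Random inputs that are independent of everything else, as in \cite{SMPD}, are covered by conditioning.

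Update $j$ is delivered once it has been served for $S_j>0$ units of On time. The $S_j$ are i.i.d.\ with distribution function $F$ and tail $\Fb=1-F$. A delivery that coincides with an arrival is processed first. A non-increasing function $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=1$ is called NBU if
\begin{equation}
\phi(x+y)\le\phi(x)\phi(y)\qquad\text{for all }x,y\ge0,\label{eq:nbu}
\end{equation}
and $F$ is called NBU if $\Fb$ is. Constant, exponential, shifted exponential and Erlang requirements are NBU.

The server starts empty. The age is $\Delta(t)=t-U(t)$, where $U(t)$ is the largest generation time among the updates delivered by $t$, or $0$ if there are none. For a policy $\pi$, define
\[
J_\pi(H)=\E\int_0^H\Delta(t)\,{\rm d}t,\qquad
\underline\Delta_\pi=\liminf_{H\to\infty}\frac{J_\pi(H)}H,\qquad
\overline\Delta_\pi=\limsup_{H\to\infty}\frac{J_\pi(H)}H .
\]
The expectation is over the requirements and the policy's coin flips.

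A \emph{replacement rule} either drops each arriving update or \emph{loads} it, discarding the update in the server if there is one. The server works whenever it is On and occupied. The rule is \emph{causal} if it uses only $F$, its own coins, and the arrivals, deliveries and pattern seen so far. Both disciplines of \cite{SMPD} are deterministic causal replacement rules.

A \emph{clairvoyant policy} knows $F$ and the whole input. It may store any number of updates, suspend and resume them, idle, or divide the server's effort. It learns about $S_j$ only by serving update $j$. Let $J^\star(H)$ be the infimum of $J_\pi(H)$ over clairvoyant policies. We call $\pi$ \emph{$\rho$-competitive} if $J_\pi(H)\le\rho J^\star(H)$ for every input and every $H$.

Suppose that a replacement rule makes $n$ deliveries in $[0,H]$. As in \cite{SMPD}, let $t_k$ and $t'_k$ be the arrival and delivery times of the $k$-th delivered update, and let $T_k=t'_k-t_k$ and $Y_k=t'_k-t'_{k-1}$. Here $t'_0=0$ and $t'_{n+1}=H$. Summing the area under $\Delta$ gives
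\begin{equation}
\int_0^H\Delta(t)\,{\rm d}t=\frac12\sum_{k=1}^{n+1}Y_k^2+\sum_{k=1}^nT_kY_{k+1}.\label{eq:area}
\end{equation}
Since there is no buffer, $T_k\le Y_k$.

\section{Competitive Age Analysis for On-Off Service}
We begin with a lower bound on $J^\star$. For $g>0$, let $g^+$ be the first arrival time in $[g,\infty)$. The On time available up to $t$ to updates generated in $[g,t]$ is
\[
Q(g,t)=\max\{C(t)-C(g^+),0\}.
\]

\begin{lemma}\label{lem:lower}
If $\phi$ is NBU and $\phi\le\Fb$, then every clairvoyant policy satisfies $\E[\Delta(t)]\ge\int_0^t\phi(Q(g,t))\,{\rm d}g$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Let $a(t)=\max\{a_j:a_j\le t\}$, and define
\begin{equation}
W(t)=\int_0^t\Fb(Q(g,t))\,{\rm d}g=t-a(t)+\sum_{j\ge1:\,a_j\le t}\delta_j\Fb\big(C(t)-C(a_j)\big),\qquad I(H)=\int_0^HW(t)\,{\rm d}t.\label{eq:W}
\end{equation}
For NBU service, Lemma~\ref{lem:lower} gives $J^\star(H)\ge I(H)$. We first compare the non-preemptive discipline with $I(H)$.

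\begin{thm}\label{thm:np}
If $F$ is NBU, the non-preemptive discipline satisfies $J(H)\le3I(H)$. Hence it is $3$-competitive.
\end{thm}
\begin{proof}
Fix $0<g<t$, where $g$ is not an arrival time, and condition on the history up to $g$. If the server is empty, the probability of no delivery in $(g,t]$ is $\Fb(Q(g,t))$. If it holds an update that has received service $x$, this probability is
\[
\frac{\Fb(x+C(t)-C(g))}{\Fb(x)}\le\Fb(C(t)-C(g))\le\Fb(Q(g,t)).
\]
The pairs $0<g<t<H$ with no delivery in $(g,t]$ have total area $\frac12\sum_kY_k^2$. Thus $\E\sum_kY_k^2\le2I(H)$. Since $T_kY_{k+1}\le(Y_k^2+Y_{k+1}^2)/2$, the right side of \eqref{eq:area} is at most $\frac32\sum_kY_k^2$.
\end{proof}

The non-preemptive discipline ignores the On-Off state. The next theorem shows that no deterministic use of the state improves the factor.

\begin{thm}\label{thm:det}
Let $S_j\equiv1$, $h\ge0$ and $\rho<3$. Let $\pi$ be a deterministic replacement rule whose decision at time $t$ uses the pattern only on $[0,t+h]$. Then there are an input with periodic arrivals and a clairvoyant policy $\pi'$ such that $\underline\Delta_\pi>\rho\,\overline\Delta_{\pi'}$.
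\end{thm}
\begin{proof}
See Appendix~\ref{app:det}.
\end{proof}

The pattern in that proof is built from the instants at which $\pi$ preempts, which suggests making those instants random. Let $b(t)$ be the last arrival time strictly before the most recent delivery in $[0,t]$, with $b(t)=0$ before the first delivery. The \emph{reservoir rule} is:
\begin{equation}
\text{load update $j$ with probability }\ \frac{\delta_j}{a_j-b(a_j)}.\label{eq:rule}
\end{equation}
An update that finds the server empty has $b(a_j)=a_{j-1}$, so it is always loaded. For equally spaced arrivals, the $i$-th arrival of a busy period is loaded with probability $1/i$. The rule uses neither $F$ nor the On-Off state. Nevertheless, it reproduces the benchmark \eqref{eq:W} exactly, in the following sense.

\begin{lemma}\label{lem:identity}
Under the reservoir rule, $\E[t-b(t)]=W(t)$ for every $F$, every input and every $t$.
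\end{lemma}
\begin{proof}
See Appendix~\ref{app:identity}.
\end{proof}

It remains to control $b(t)-U(t)$. With $n$ deliveries in $[0,H]$, put $b_0=0$, $b_k=b(t'_k)$ for $1\le k\le n$, and $b_{n+1}=a(H)$. Let $X_k=b_k-b_{k-1}$ and $R_k=b_k-t_k$.

\begin{lemma}\label{lem:third}
If $F$ is NBU, the reservoir rule satisfies $\E\sum_{k=1}^nR_k^2\le\frac13\,\E\sum_{k=1}^{n+1}X_k^2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:third}.
\end{proof}

\begin{thm}\label{thm:res}
If $F$ is NBU, the reservoir rule satisfies $J(H)\le(1+2/\sqrt3)\,I(H)$. Hence it is $(1+2/\sqrt3)$-competitive.
\end{thm}
\begin{proof}
Let $\Psi=\int_0^H(t-b(t))\,{\rm d}t$. By Lemma~\ref{lem:identity}, $\E\Psi=I(H)$. For $1\le k\le n$ we have $\Delta(t)=t-b(t)+R_k$ on $[t'_k,t'_{k+1})$, and $\Delta(t)=t-b(t)$ before the first delivery. Therefore
\[
\int_0^H\Delta(t)\,{\rm d}t=\Psi+\sum_{k=1}^nR_kY_{k+1}.
\]
On $[t'_{k-1},t'_k)$ we have $b(t)\le t'_{k-1}$, so $\sum_kY_k^2\le2\Psi$. For $t\in(b_{k-1},b_k]$ fewer than $k$ deliveries have occurred, so $b(t)\le b_{k-1}$. This gives $\sum_kX_k^2\le2\Psi$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:third},
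\[
\E\sum_{k=1}^nR_kY_{k+1}\le\sqrt{\tfrac23I(H)}\,\sqrt{2I(H)}=\frac2{\sqrt3}\,I(H).\qedhere
\]
\end{proof}

Randomization does not remove the loss altogether.

\begin{thm}\label{thm:rand}
Let $S_j\equiv1$ and $\rho<7/(7-4\ln2)\approx1.656$. For every randomized causal replacement rule $\pi$, there are an input with periodic arrivals and a clairvoyant policy $\pi'$ such that $\underline\Delta_\pi>\rho\,\overline\Delta_{\pi'}$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:rand}.
\end{proof}

\begin{remark}
The ratio of the reservoir rule itself is at least $2$. Take $S_j\equiv1$ and $a_j=j$, and let the server be On exactly during $[kK,kK+1)$, $k\ge1$, for an integer $K$. Each delivered update is uniform among the last $K$ arrivals, so the mean age is $K+1/2$. Always loading gives $K/2+1$.
\end{remark}

\begin{remark}
Consider the input of \cite{SMPD}: Poisson arrivals of rate $\lambda$, and a stationary pattern with exponential On and Off periods of rates $\kappa_{\rm o}$ and $\kappa_{\rm f}$. Averaged over the input, $\Fb(Q(g,t))$ is the probability that waiting for an arrival and serving it to the end takes longer than $t-g$. So $\E[W(t)]$ increases to the mean of that duration,
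\[
\bar W=\frac1\lambda+\frac{\kappa_{\rm o}}{\kappa_{\rm f}(\kappa_{\rm o}+\kappa_{\rm f})}+\Big(1+\frac{\kappa_{\rm o}}{\kappa_{\rm f}}\Big)\E[S_1].
\]
For every NBU law, no policy has mean age below $\bar W$, and the reservoir rule has mean age at most $2.155\,\bar W$.

Preempting at every Off-state arrival has no such guarantee. Let $S_j\equiv s$. An update is delivered only if no Off period that interrupts it contains an arrival. This has probability $e^{-\theta s}$, where $\theta=\lambda\kappa_{\rm o}/(\lambda+\kappa_{\rm f})$. The area \eqref{eq:area} is at least $H^2/(2n+2)$ and $\E[n]\le\lambda He^{-\theta s}$. By Jensen's inequality the mean age is at least $e^{\theta s}/(2\lambda)$, whereas $\bar W$ grows only linearly in $s$.
\end{remark}

We now drop the NBU hypothesis. The non-preemptive discipline can then have infinite mean age, for instance when $\E[S_1^2]=\infty$. For the rest of this section, all policies, including the clairvoyant ones, \emph{generate updates at will}, finitely many in any bounded interval. The input is then just the pattern, and Lemma~\ref{lem:lower} holds with $Q(g,t)=C(t)-C(g)$.

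Let $V$ be uniform on $(0,1)$. The \emph{$L$-periodic policy} generates and loads a fresh update whenever $C$ first reaches one of the levels $L(V+i)$, $i=0,1,\dots$. It counts On time but needs no acknowledgments. To analyze it, let $G$ be independent of $V$ and geometric on $\{1,2,\dots\}$ with success probability $r\in(0,1]$. Define
\begin{gather*}
k_{L,r}(z)=\Prob[L(V+G)>z],\qquad
\phi_0(z)=(1-z)_++\tfrac4{15}\,z(1-2z)_+,\\
\langle f\rangle=\iint_{0<g<t<H}f\big(C(t)-C(g)\big)\,{\rm d}g\,{\rm d}t,
\end{gather*}
where $x_+=\max\{x,0\}$.

\begin{lemma}\label{lem:kernel}
The inequality $\langle k_{L,r}\rangle\le3\langle\phi_0\rangle$ holds for every pattern and every $H$ in each of these cases:
\begin{enumerate}
\item[(a)] $\beta=r/L$ satisfies $2/\beta+\beta/4+L+\beta L^2\le3$;
\item[(b)] $0<L\le1$ and $r=1-\phi_0(L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:kernel}.
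\end{proof}

\begin{thm}\label{thm:general}
Suppose that updates are generated at will and that $0<\sup_{x>0}F(x)/x<\infty$. Then there is an $L>0$, depending only on $F$, for which the $L$-periodic policy is $3$-competitive.
\end{thm}
\begin{proof}
First, $\phi_0$ is NBU. It is non-increasing and $\phi_0(0)=1$. If $x+y\ge1/2$, then $\phi_0(x+y)=(1-x-y)_+\le(1-x)_+(1-y)_+\le\phi_0(x)\phi_0(y)$. On $[0,1/2]$ the function $\phi_0$ is positive and concave, hence log-concave, which gives \eqref{eq:nbu} for $x+y\le1/2$.

The function $\psi=1-\phi_0$ is an increasing bijection of $[0,1]$, with $\frac{11}{15}z\le\psi(z)\le z$ and $\psi'(0)=\frac{11}{15}$. For $F(L)>0$, let $m(L)=L/\psi^{-1}(F(L))$. By hypothesis $\inf_Lm(L)\in(0,\infty)$, and we choose the unit of time so that this infimum is $1$. Then $\Fb\ge\phi_0$, and Lemma~\ref{lem:lower} gives $J^\star(H)\ge\langle\phi_0\rangle$.

Next consider the $L$-periodic policy with $r=F(L)>0$. The first level above $C(g)$ is $C(g)+LV'$, where $V'$ is uniform on $(0,1)$. Each update loaded from then on is delivered with probability $r$, independently, no later than the following level. Hence $\Prob[U(t)<g]\le k_{L,r}(C(t)-C(g))$, and so $J(H)\le\langle k_{L,r}\rangle$.

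It remains to choose $L$. Take $L_i$ with $m(L_i)\to1$. Since $m(L_i)\ge L_i$, we may assume that $L_i\to L_\infty\in[0,1]$. If $L_\infty>0$, right-continuity gives $F(L_\infty)\ge\limsup_iF(L_i)=\psi(L_\infty)$. Together with $\Fb\ge\phi_0$, this yields $F(L_\infty)=\psi(L_\infty)$, and Lemma~\ref{lem:kernel}(b) applies with $L=L_\infty$. If $L_\infty=0$, then $F(L_i)/L_i\to\frac{11}{15}$. The expression in Lemma~\ref{lem:kernel}(a) then tends to $\frac{30}{11}+\frac{11}{60}<3$, so $L=L_i$ works for large $i$.
\end{proof}

\begin{remark}
The condition $\sup_xF(x)/x<\infty$ is necessary. If it fails and the server is always On, then $J^\star(H)\le H\inf_L\big(L/2+L/F(L)\big)=0$, so no policy has a finite ratio.

The constant $3$ cannot be lowered by any bufferless policy that loads updates at prescribed, possibly random, levels of $C$. Take $S_j\equiv1$ and insert an Off period of length $K$ at each level $u+i$, $i\ge0$. For all but countably many $u\in(0,1)$, almost surely no update is loaded at these levels. Then $Y_k\ge T_k\ge K$, and the mean age is at least $3K/2$, as in Appendix~\ref{app:det}. Loading at the end of each Off period gives $(K+3)/2$.
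\end{remark}

\section{Summary}
We have bounded the value of knowing future outages in a bufferless update system with On-Off service. Over NBU service laws, the non-preemptive discipline has ratio $3$, which is optimal among deterministic causal replacement rules whether or not they observe the On-Off state. Reservoir sampling lowers the ratio to at most $1+2/\sqrt3$ without observing the state. With generate-at-will updates, ratio $3$ is attainable for every known law with $F(x)=O(x)$. The optimal ratio of randomized causal replacement rules over NBU laws lies between $7/(7-4\ln2)$ and $1+2/\sqrt3$, and its exact value remains open.

\appendix
\subsection{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
Since $\Delta(t)=\int_0^t\ind\{U(t)<g\}\,{\rm d}g$, it suffices to show that $\Prob[U(t)<g]\ge\phi(Q(g,t))$. Call an update \emph{new} if it is generated in $[g,t]$. Condition on the policy's coins and on the requirements of the updates generated before $g$.

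Consider the fictitious run in which no new update ever completes. Let $x_i$ be the service that the $i$-th new update receives by time $t$ in this run. The $x_i$ are determined by the conditioning, and $\sum_ix_i\le Q(g,t)$. If the $i$-th new update requires more than $x_i$ for every $i$, the true run agrees with the fictitious one up to $t$, and so $U(t)<g$. This event has probability
\[
\prod\nolimits_i\Fb(x_i)\ge\prod\nolimits_i\phi(x_i)\ge\phi\Big(\sum\nolimits_ix_i\Big)\ge\phi(Q(g,t)).
\]
The argument is unchanged when updates are generated at will, with $g^+=g$.

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}
Fix an integer $K\ge2$. Let $D=h+2$ and $a_j=jD$. In slot $j$, which is the interval $[jD,(j+1)D)$, the server is On exactly during $[jD+h+\frac12,\,jD+h+\frac12+c_j)$, where $c_j\in(0,1]$. The decision of $\pi$ at $a_j$ depends only on $c_0,\dots,c_{j-1}$. We may therefore set $c_0=1$ and define $c_j$ recursively from the state of $\pi$ just after that decision:
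\begin{enumerate}
\item[(i)] if the server is empty or holds an update of index at most $j-K$, then $c_j=1$;
\item[(ii)] if it holds update $j$, then $c_j=1-c_{j-1}/2$;
\item[(iii)] otherwise, $c_j$ is half the remaining requirement of the update that it holds.
\end{enumerate}
Since $\pi$ and the requirements are deterministic, this defines a fixed input.

\emph{Cost of $\pi$.} Deliveries occur only in case (i), so $Y_k\ge T_k\ge\ell$ for $k\le n$, where $\ell=KD$. In \eqref{eq:area}, an interval of length $Y$ between two deliveries contributes at least $Y(Y/2+\ell)\ge3\ell Y/2$. The first and last intervals each contribute at least $Y^2/2\ge3\ell Y/2-9\ell^2/8$. Hence $\underline\Delta_\pi\ge3KD/2$.

\emph{Cost of $\pi'$.} Call slot $j\ge2$ \emph{good} if $c_{j-1}+c_j\ge1$. Cases (i) and (ii) give good slots. During a run of consecutive slots of type (iii), the server holds the same update, whose index lies between $j-K+1$ and $j-1$. Such a run therefore has length at most $K-1$. So there are good slots $j_1<j_2<\cdots$ with $2\le j_{i+1}-j_i\le K+1$.

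Let $\pi'$ load exactly the updates $j_i-1$. Update $j_i-1$ is delivered before time $(j_i+1)D$, and hence before the next one is loaded. On $[(j_i+1)D,(j_{i+1}+1)D)$ the age is at most $t-(j_i-1)D$, whose average over this interval is at most $2D+(K+1)D/2$. Thus $\overline\Delta_{\pi'}\le(K+5)D/2$. The ratio of the two bounds is $3K/(K+5)$, which exceeds $\rho$ for large $K$.

\subsection{Proof of Lemma~\ref{lem:identity}}\label{app:identity}
For $i\ge1$ with $a_i\le t$, let $\mathcal B_i$ be the event that update $i$ is in the server at time $t$. If the server is empty at $t$, then $a(t)=b(t)$. On $\mathcal B_i$ we have $b(t)=b(a_i)$. Hence
\[
a(t)-b(t)=\sum_{i\ge1:\,a_i\le t}\big(a(t)-b(a_i)\big)\ind_{\mathcal B_i}.
\]
Condition on the history just before the decision at $a_i$, and write $b=b(a_i)$. The event $\mathcal B_i$ occurs exactly when update $i$ is loaded, $S_i>C(t)-C(a_i)$, and every later arrival up to $t$ is dropped. By \eqref{eq:rule}, its conditional probability is
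\[
\frac{\delta_i}{a_i-b}\,\Fb\big(C(t)-C(a_i)\big)\prod_{j>i:\,a_j\le t}\frac{a_{j-1}-b}{a_j-b}
=\frac{\delta_i\,\Fb(C(t)-C(a_i))}{a(t)-b}.
\]
So the $i$-th term of the sum has mean $\delta_i\Fb(C(t)-C(a_i))$. Summing over $i$ and adding $t-a(t)$ gives $W(t)$, by \eqref{eq:W}.

\subsection{Proof of Lemma~\ref{lem:third}}\label{app:third}
We treat one busy period at a time. Fix $p\ge0$ with $a_{p+1}\le H$, and condition on the event that update $p+1$ finds the server empty. Relabel update $p+j$ as $j$, and put $y_j=a_{p+j}-a_p$ and $C_j=C(a_{p+j})$.

Until the next delivery, the rule is driven by independent coins, where coin $j$ says ``load'' with probability $1-y_{j-1}/y_j$. Toss all these coins in advance. Let $M_j$ be the largest index $i\le j$ whose coin says ``load'', and let $r_j=y_j-y_{M_j}$. Note that $r_1=0$. Let $\mathcal E_j$ be the event that arrivals $1,\dots,j$ all belong to this busy period.

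\emph{Step 1: the update in service tends to be recent.} Fix $j\ge2$ with $\Prob[\mathcal E_j]>0$. Suppose that the coins with index less than $j$ say ``load'' exactly at $1=i_1<\dots<i_q$, and put $i_{q+1}=j$. Then
\[
\Prob[\mathcal E_j\mid\text{coins}]=\prod_{l=1}^q\Fb\big(C_{i_{l+1}}-C_{i_l}\big).
\]
By \eqref{eq:nbu}, this product does not increase when a coin other than the first is changed from ``load'' to ``drop''. For $1\le i<j$, the event $\{M_{j-1}\le i\}$ says that coins $i+1,\dots,j-1$ all say ``drop'', and it has probability $y_i/y_{j-1}$. Since the coins are independent, $\Prob[\mathcal E_j\mid M_{j-1}\le i]\le\Prob[\mathcal E_j]$. Bayes' rule gives
\[
\Prob[M_{j-1}\le i\mid\mathcal E_j]\le y_i/y_{j-1}.
\]
Thus, given $\mathcal E_j$, the variable $r_{j-1}$ is stochastically smaller than a uniform variable on $[0,y_{j-1}]$.

\emph{Step 2: the effect of one arrival.} Write $y=y_{j-1}$ and $\delta=y_j-y$. Coin $j$ is independent of $(\mathcal E_j,r_{j-1})$, so
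\[
\E[r_j^2-r_{j-1}^2\mid\mathcal E_j,\ r_{j-1}=x]=f(x),\qquad f(x)=\frac y{y+\delta}(x+\delta)^2-x^2.
\]
On $[0,y]$ we have $f'(x)=2\delta(y-x)/(y+\delta)\ge0$. By Step 1,
\begin{equation}
\E[r_j^2-r_{j-1}^2\mid\mathcal E_j]\le\frac1y\int_0^yf(x)\,{\rm d}x=\frac{y_j^3-\delta^3}{3y_j}-\frac{y^2}3\le\frac{y_j^2-y_{j-1}^2}3.\label{eq:drift}
\end{equation}

\emph{Step 3: summation.} Let $\nu$ be the largest $j$ such that $a_{p+j}\le H$ and $\mathcal E_j$ occurs. Multiply \eqref{eq:drift} by $\Prob[\mathcal E_j]$ and sum over $j\ge2$ with $a_{p+j}\le H$. The events $\mathcal E_j$ decrease in $j$, so the sums telescope and give $\E[r_\nu^2]\le\E[y_\nu^2]/3$.

If the busy period ends with the $k$-th delivery and $k\le n$, then $(r_\nu,y_\nu)=(R_k,X_k)$. If it is still in progress at $H$, then $y_\nu=X_{n+1}$. Weighting by the probability of the conditioning event and summing over $p$ proves the lemma.

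\subsection{Proof of Theorem~\ref{thm:rand}}\label{app:rand}
\emph{The input.} Let $K$ be a positive multiple of $3$, and let $a_j=j$. Let $\tau_1,\tau_2,\dots$ be i.i.d.\ on $[0,2/3]$, independent of the coins of $\pi$, with
\[
\Prob[\tau_k\le x]=\frac2{4-3x}\quad(0\le x\le2/3),\qquad\text{so that}\quad\E[\tau_k]=\tfrac23(1-\ln2).
\]
Put $j_k=\lceil K\tau_k\rceil\le2K/3$ and $\eta_k=K^{-k}$. The server is Off during $[0,1)$, and is On for the first $c_j$ time units of slot $[j,j+1)$, $j\ge1$. Round $k$ consists of the slots $j=(k-1)K+1,\dots,kK$. In its first $K-1$ slots $c_j=\eta_k$, and in its last slot $c_{kK}=1-j_k\eta_k$.

Deliveries occur only in the last slot of a round. Indeed, a new update requires $1>(K-1)\eta_k$. An update carried over from round $k-1$ still requires a positive integer multiple of $\eta_{k-1}$, and $\eta_{k-1}>(K-1)\eta_k$. Moreover, for $0\le i<K$, if update $kK-i$ is loaded and kept, it is delivered in round $k$ exactly when $i\ge j_k$, that is, when $i/K\ge\tau_k$.

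\emph{Cost of $\pi'$.} Let $\pi'$ load exactly the updates $kK-j_k$. Its age on $[kK+1,(k+1)K+1)$ has average at most $j_k+1+K/2$. By the law of large numbers, almost surely
\begin{equation}
\overline\Delta_{\pi'}\le K\big(\tfrac76-\tfrac23\ln2\big)+2.\label{eq:opt}
\end{equation}

\emph{Cost of $\pi$.} Let $A_k=(kK-U(kK+1))/K$ and $v(A)=-\frac12(\frac23-A)_+$. Let $\mathcal F_k$ be the history up to and including the decision at time $kK$. By causality, $\tau_k$ is independent of $\mathcal F_k$. We claim that
\begin{equation}
\E\big[\min\{A_k,\tfrac53\}+v(A_k)\,\big|\,\mathcal F_k\big]\ge\tfrac23+v(A_{k-1}).\label{eq:pot}
\end{equation}
Let $Kx$ be the age of the update held just after that decision. If there is no such update, or if $x>2/3$, then $A_k>2/3$ and \eqref{eq:pot} holds.

Otherwise the update is delivered in round $k$ with probability $q=2/(4-3x)\ge1/2$. On delivery, $A_k=x$ and the quantity inside the expectation is $\frac32x-\frac13=\frac53-\frac1q$. Without delivery, $A_k=A_{k-1}+1$ and the quantity is $\frac53+2v(A_{k-1})$. Its mean is therefore $\frac23+2(1-q)v(A_{k-1})$. Since $v\le0$ and $2(1-q)\le1$, this proves \eqref{eq:pot}.

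All terms in \eqref{eq:pot} are bounded. The strong law for bounded martingale differences gives $\liminf_m\frac1m\sum_{k\le m}A_k\ge2/3$ almost surely. On $[kK+1,(k+1)K)$ the age equals $KA_k+t-kK$, and its integral there is at least $K(K-1)(A_k+\frac12)$. Hence $\liminf_H\frac1H\int_0^H\Delta(t)\,{\rm d}t\ge\frac76(K-1)$ almost surely.

By Fubini's theorem and Fatou's lemma, $\underline\Delta_\pi\ge\frac76(K-1)$ for almost every sequence $(\tau_k)$. Fix such a sequence that also satisfies \eqref{eq:opt}. The ratio of the two bounds tends to $7/(7-4\ln2)$ as $K\to\infty$.

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}
Inside $\langle\cdot\rangle$, the variable is always $z$. Let $N(x)=\langle(x-z)_+\rangle$, and let $\Phi(s)$ be the Lebesgue measure of $\{t\in[0,H]:C(t)\le s\}$. By Fubini's theorem,
\[
2N(x)=\int_{\mathbb R}\big(\Phi(s+x)-\Phi(s)\big)^2\,{\rm d}s.
\]
So the points $p_x=\Phi(\cdot+x)-\Phi$ of $L^2(\mathbb R)$ satisfy $\|p_x-p_y\|^2=2N(|x-y|)$. This gives
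\begin{align}
N(jx)&\le j^2N(x),&&j=0,1,2,\dots,\label{eq:tri}\\
N(x+y)+N(x-y)&\le2N(x)+2N(y),&&0\le y\le x.\label{eq:quad}
\end{align}
The first is the triangle inequality. The second says that the squared diagonals of the quadrilateral $p_0,p_y,p_{x+y},p_x$ sum to at most its squared sides.

By its definition, $N$ is convex. Interpolating the bounds $N(j)\le j^2N(1)$ linearly gives
\begin{equation}
N(x)\le\big(x^2+\{x\}(1-\{x\})\big)N(1),\label{eq:interp}
\end{equation}
where $\{x\}$ is the fractional part of $x$. Note also that $N(1)\le\langle\phi_0\rangle$.

Averaging over $V$ gives $k_{L,r}(z)=L^{-1}\E[(L(G+1)-z)_+-(LG-z)_+]$. Since $G$ is geometric, $\E N(LG)=rN(L)+(1-r)\E N(L(G+1))$. Therefore
\begin{equation}
\langle k_{L,r}\rangle=\frac rL\Big(\E N\big(L(G+1)\big)-N(L)\Big).\label{eq:k}
\end{equation}

\emph{Part (a).} We have $\E(G+1)^2=2/r^2+1/r+1$ and $\{x\}(1-\{x\})\le1/4$. Dropping $N(L)$ from \eqref{eq:k} and using \eqref{eq:interp},
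\[
\langle k_{L,r}\rangle\le\big(2/\beta+\beta/4+L+\beta L^2\big)N(1)\le3\langle\phi_0\rangle.
\]

\emph{Part (b) for $L\le1/2$.} Here $\beta=(11+8L)/15$. The expression in (a) is then a convex function of $L\in[0,1/2]$. It equals $\frac{30}{11}+\frac{11}{60}<3$ at $L=0$ and equals $3$ at $L=1/2$. So (a) applies.

\emph{Part (b) for $L\ge1/2$.} Now $r=L$. Put $\varepsilon=1-r\in[0,1/2]$. Separating the event $G=1$ in \eqref{eq:k} gives
\[
\langle k_{r,r}\rangle=rN(2r)+\varepsilon\,\E N\big(r(G+2)\big)-N(r).
\]
By \eqref{eq:interp}, the quantity $\Gamma=(4-6\varepsilon)N(1)-N(2r)$ is non-negative.

For an integer $j\ge0$, the number $x=jr$ is within $j\varepsilon$ of an integer, so $\{x\}(1-\{x\})\le\min\{\frac14,j\varepsilon\}$. Also $\E[G+2]\le4$ and $r^2\E(G+2)^2=9-11\varepsilon+4\varepsilon^2$. So \eqref{eq:interp} yields
\[
\E N\big(r(G+2)\big)\le\big(9-11\varepsilon+4\varepsilon^2+\min\{\tfrac14,4\varepsilon\}\big)N(1).
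\]
Collecting terms,
\begin{equation}
\langle k_{r,r}\rangle\le(3-\sigma)N(1)+rN(1)-N(r)-r\Gamma,\qquad
\sigma=\varepsilon\big(5\varepsilon-4\varepsilon^2-\min\{\tfrac14,4\varepsilon\}\big).\label{eq:main}
\end{equation}

Suppose first that $0.18\le\varepsilon\le1/2$. Then $5\varepsilon-4\varepsilon^2\ge3/4$, so $\sigma\ge\varepsilon/2$. By \eqref{eq:tri}, $N(2r)\le4N(r)$, and hence $r\Gamma\ge\Gamma/4\ge(1-\frac32\varepsilon)N(1)-N(r)$. Then \eqref{eq:main} gives $\langle k_{r,r}\rangle\le(3-\sigma+\varepsilon/2)N(1)\le3\langle\phi_0\rangle$.

Suppose now that $0\le\varepsilon\le0.18$. Then
\begin{equation}
\sigma\ge\varepsilon^2(1-4\varepsilon)\ge0\qquad\text{and}\qquad\sigma\ge4.28\,\varepsilon^2-\frac\varepsilon4\ge\frac{19\varepsilon-3}5.\label{eq:sigma}
\end{equation}
The last step holds because $4.28\,\varepsilon^2-4.05\,\varepsilon+0.6$ decreases on $[0,0.18]$ and is positive at $0.18$. We have $r\Gamma\ge\frac45\Gamma$, and \eqref{eq:quad} with $x=1$ and $y=1-2\varepsilon$ gives
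\[
\Gamma\ge(2-6\varepsilon)N(1)-2N(1-2\varepsilon)+N(2\varepsilon).
\]
So \eqref{eq:main} implies $\langle k_{r,r}\rangle\le(3-\sigma)N(1)+\langle e\rangle$, where
\[
e(z)=r(1-z)_+-(r-z)_+-\tfrac45\big[(2-6\varepsilon)(1-z)_+-2(1-2\varepsilon-z)_++(2\varepsilon-z)_+\big].
\]
We claim that
\begin{equation}
e(z)\le\sigma(1-z)_++\tfrac45\,z(1-2z)_+\qquad\text{for all }z\ge0.\label{eq:e}
\end{equation}
Both sides vanish for $z\ge1$. On $[0,1]$ we use \eqref{eq:sigma} and check four intervals.
\begin{itemize}
\item On $[0,2\varepsilon]$, $e(z)=z(4-19\varepsilon)/5\le\frac45z(1-2z)$, because $8z\le19\varepsilon$.
\item On $[2\varepsilon,1-2\varepsilon]$, $e(z)=\varepsilon(8-19z)/5\le\frac85\varepsilon(1-2z)_+\le\frac45z(1-2z)_+$.
\item On $[r,1]$, $e(z)=(1-z)(19\varepsilon-3)/5\le\sigma(1-z)$.
\item On $[1-2\varepsilon,r]\subset[\frac12,1]$, both sides of \eqref{eq:e} are affine, and the endpoints are covered above.
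\end{itemize}
Integrating \eqref{eq:e} gives $\langle k_{r,r}\rangle\le3N(1)+\frac45\langle z(1-2z)_+\rangle=3\langle\phi_0\rangle$.

\end{document}
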